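# Doubly robust estimation of average treatment effect without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ye, Fan and Zhu (2020) derived the limit laws of doubly robust estimators built from parametric, single-index and nonparametric models. Their single-index results need smoothness and treat the indices as known. We show that, for almost every index, neither requirement is necessary. With four or more covariates, one estimator attains Hahn's variance bound when the propensity score has single-index form and, failing that, when the outcome regressions do. The index is estimated, and the link, the other nuisance function and the covariate density are only measurable and suitably bounded. The excluded indices form a set of Hausdorff dimension at most $s$, for any prescribed $s>2$, however many covariates there are. When the propensity index is known, the dimension can be reduced to one, and no estimator can reduce it further.

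**Keywords:** Average treatment effect; Doubly robust estimation; Hausdorff dimension; Semiparametric efficiency bound; Single-index model

## 1 Introduction

The average treatment effect (ATE) can be estimated through the propensity score (PS) or through the outcome regressions (OR). Doubly robust estimators (Robins, Rotnitzky and Zhao, 1994) use both and remain consistent if one model fails. Guo et al. (2020) studied the nine pairings of parametric, single-index and nonparametric models. With both models correct, each pairing has the variance $\Sigma_1$ of Hahn (1998). Among parametric and single-index pairings, a wrong OR model generally raises the variance, and a wrong PS model can move it either way.

To our knowledge, all existing root-$n$ results for such models restrict the roughness of a nuisance function, directly or through a rate of estimation. Methods with estimated indices assume smooth links (Luo, Zhu and Ghosh, 2017; Liu, Ma and Wang, 2018; Ghosh, Ma and de Luna, 2021). Cross-fitting and sieve imputation need a product of errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018; Han and Ding, 2026). Doubly robust inference needs one nuisance estimator to converge quickly (Benkeser et al., 2017; Bonvini et al., 2024). With $p$ covariates, higher-order estimators are efficient when the two Hölder exponents sum to more than $p/2$ (Liu et al., 2017), and this threshold is sharp (Robins et al., 2009). Without any smoothness, no rate can be guaranteed (Ritov and Bickel, 1990; Robins and Ritov, 1997).

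We show that in single-index models this last obstruction is confined to a very small set of indices. There are four findings.

- If the PS is single-index, the bound $\Sigma_1$ is attained for every measurable link and arbitrary OR, provided the unknown index avoids an exceptional set. This set does not depend on the link, and it is null for $p\ge4$.
- If the PS is not single-index but the ORs are, the same estimator again attains $\Sigma_1$, outside a similar set.
- With known indices, root-$n$ normality holds outside a set of dimension at most one.
- Dimension one cannot be improved for a single-index PS.

| Single-index models | Guo et al. (2020) | Theorems 1 and 2 |
|---|---|---|
| Indices | treated as known | estimated |
| Smoothness | second order | none, off the exceptional set |
| Both models correct | $\Sigma_1$ | $\Sigma_1$ |
| Only PS correct | at least $\Sigma_1$ | $\Sigma_1$ |
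| Only OR correct | no general comparison | $\Sigma_1$ |

The explanation is a classical fact: the projections of an arbitrary square-integrable function are smooth in most directions (Falconer, 1982; Peres and Schlag, 2000). If one nuisance function is single-index, the other enters the bias only through such projections. Generic orientation was used for a different causal problem by Janzing and Schölkopf (2018).

Section 2 defines the estimators, Section 3 states the results and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Doubly Robust Estimation

### 2.1 Notation and setup

We observe $n$ independent copies of $(X,D,Y)$, where $X\in[0,1]^p$ with $p\ge2$ fixed, $D\in\{0,1\}$, and $Y=DY(1)+(1-D)Y(0)$. Put
$$\pi(x)=P(D=1\mid X=x),\qquad m_d(x)=E[Y(d)\mid X=x],\qquad \sigma_d^2(x)=\mathrm{Var}[Y(d)\mid X=x].$$
The target is $\Delta=E[Y(1)-Y(0)]$. The following assumptions hold throughout.

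**Assumption 1.** $D$ is independent of $(Y(0),Y(1))$ given $X$.

**Assumption 2.** $X$ has a density $f$. For some constant $C_0$, we have $C_0^{-1}\le f\le C_0$ and $C_0^{-1}\le\pi\le1-C_0^{-1}$ on the cube, and $E[Y^2\mid X,D]\le C_0$.

A function is *single-index* if it equals $g(\alpha^Tx)$ almost everywhere, for a unit vector $\alpha$ (the index) and a measurable $g$ (the link). Logistic and linear models are special cases. We call an estimator $T_n$ *efficient* if
$$\sqrt n(T_n-\Delta)=n^{-1/2}\sum_{i=1}^n\varphi(X_i,D_i,Y_i)+o_p(1),$$
where
$$\varphi=m_1-m_0-\Delta+\frac{D(Y-m_1)}{\pi}-\frac{(1-D)(Y-m_0)}{1-\pi}.$$
In that case $\sqrt n(T_n-\Delta)\to N(0,\Sigma_1)$ in distribution, with
$$\Sigma_1=\mathrm{Var}(m_1-m_0)+E\Big[\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}\Big].$$
Functions of $x$ are set to zero off the cube. The symbol $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure.

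### 2.2 Estimation procedures

Fix $s\in(2,3]$ and $\kappa$ with
$$1/s<\kappa<2/(2+s),\tag{1}$$
for example $s=3$ and $\kappa=3/8$. Note that $\kappa<1/2$. Let $L=\lceil\log\log n\rceil$. Let $K$ be an even $C^\infty$ function, positive on $(-1,1)$ and zero elsewhere, whose integer translates sum to one.

Each of $\pi,m_1,m_0$ is a regression function $\mu(x)=E[Z\mid X=x,A=1]$, with $(A,Z)$ equal to $(1,D)$, $(D,Y)$ and $(1-D,Y)$ respectively.

**Window fit.** Take a unit vector $b$ and an integer $J$. Let $u_0<\dots<u_J$ be equally spaced, with spacing $h$, from the minimum to the maximum of $b^Tx$ on the cube. Put
$$K_j(x)=K\{(b^Tx-u_j)/h\},\qquad V_j=\int_{[0,1]^p}K_j .$$
Window $j$ is *kept* if $V_j\ge J^{-1-s/2}$, and $\sum'$ denotes a sum over kept windows. Let $i$ maximize $|b_i|$, let $x'$ collect the other coordinates of $x$, and define the polynomial space
$$\mathcal V=\{q_0(x')+x_iq_1(x'):\ \deg q_0\le2L,\ \deg q_1\le L\}.$$
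Let $\hat\mu_j$ minimize the sample average of $AK_j(X)\{Z-q(X)\}^2$ over $q\in\mathcal V$. The window fit is $\hat\mu=\sum'K_j\hat\mu_j$.

**Index of a fit.** For a multi-index $\nu$, let $\chi_\nu(x)=x^\nu\prod_ix_i(1-x_i)$. For a function $\mu$, put
$$\gamma_\nu(\mu)=\int\mu\,\nabla\chi_\nu\,dx,\qquad \Gamma_L(\mu)=\sum_{|\nu|\le L}2^{-|\nu|}\gamma_\nu(\mu)\gamma_\nu(\mu)^T .$$
The index of a fit $\hat\mu$ is a leading unit eigenvector of $\Gamma_L(\hat\mu)$.

**The estimator.** Put $\kappa_i=\kappa(s/2)^{-(I-i)/2}$ and $J_i=\lceil n^{\kappa_i}\rceil$ for $1\le i\le I$, where $I$ is the least positive integer for which $\kappa_1<1/(p+2)$. Split off folds $0,\dots,I-1$, each of size $\lfloor n/\log n\rfloor$. The remaining observations form fold $I$.

1. On fold 0, estimate each of $\pi,m_1,m_0$ by cell averages over dyadic cubes of side $2^{-l}\asymp n^{-1/(p+2)}$. Let $\hat b_0$ be the index of this fit.
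2. For each of the three functions and $i=1,\dots,I-1$, compute the window fit on fold $i$ with $(b,J)=(\hat b_{i-1},J_i)$. Let $\hat b_i$ be its index.
3. If the second eigenvalue of $\Gamma_L$ at the fold-0 fit of $\pi$ is at most $1/\log n$, give both arms the last index found for $\pi$. Otherwise give arm $d$ the last index found for $m_d$.
4. On fold $I$, compute the window fits $\hat m_1,\hat m_0$ with these indices and $J=J_I$. Let $\hat\Delta$ be the average of $\hat m_1(X)-\hat m_0(X)$ over fold $I$.

Step 4 uses the known double robustness of least-squares imputation (Robins et al., 2007). The vectors $\gamma_\nu$ are average derivatives in the sense of Stoker (1986). Refining them along narrowing windows is an idea of Hristache, Juditsky and Spokoiny (2001).

**Known indices.** Given $\alpha$, cut the cube into $\lceil n/\log^2n\rceil$ slabs of equal volume orthogonal to $\alpha$. This is a fine version of the subclassification of Rosenbaum and Rubin (1984). Reserve fold 0. Among the other observations, let $\hat\pi_d(x)$ be the fraction with $D=d$ in the slab containing $x$. For a function $m$, let $\tilde\theta_d(\alpha,m)$ be their average of
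$$m(X)+1\{D=d\}\{Y-m(X)\}/\hat\pi_d(X),$$
with $0/0=0$. Let $\tilde m_d$ be the least-squares polynomial of degree $L$ fitted to arm $d$ of fold 0.

## 3 Asymptotic distributions

**Theorem 1.** *For every $(f,m_0,m_1)$ there is a set $E$ of unit vectors with $\mathcal H^s(E)=0$ and the following property. Suppose $\pi(x)=g(\alpha^Tx)$. If $\alpha\notin E$, then $\hat\Delta$ is efficient for every measurable $g$. If $g$ is twice continuously differentiable, then $\hat\Delta$ is efficient for every $\alpha$.*

**Remark 1.** For $p\ge4$, the set $E$ has surface measure zero. With ten covariates, for instance, it has dimension at most $s$ inside a nine-dimensional sphere. The link may be chosen adversarially after $f,m_0,m_1$ and $\alpha$. No OR model is assumed, so the variance inflation in Theorem 2 of Guo et al. does not occur.

**Theorem 2.** *For every $(f,\pi)$ with $\pi$ not single-index, there is a set $E$ of unit vectors with $\mathcal H^s(E)=0$ and the following property. Suppose $m_d(x)=r_d(\alpha_d^Tx)$ for $d=0,1$. If, for each $d$, either $\alpha_d\notin E$ or $r_d$ is twice continuously differentiable, then $\hat\Delta$ is efficient.*

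**Remark 2.** The smooth cases of Theorems 1 and 2 give the conclusion of Theorem 1 of Guo et al. in eight of its nine settings, with one estimator and no knowledge of the indices. In the ninth setting both models are nonparametric, and smoothness cannot be dropped (Robins and Ritov, 1997). Since the limiting variance is the same in both theorems, a confidence interval need not identify the correct model.

**Theorem 3.** *Suppose the indices are known.*

*(a) For every $(f,m_0,m_1)$ there is a set $E$ of Hausdorff dimension at most one such that $\tilde\theta_1(\alpha,\tilde m_1)-\tilde\theta_0(\alpha,\tilde m_0)$ is efficient whenever $\pi$ is single-index with index $\alpha\notin E$.*

*(b) For every $(f,\pi)$ there is a set $E$ of Hausdorff dimension at most one with the following property. If each $m_d$ is single-index with index $\alpha_d\notin E$, then $\sqrt n\{\tilde\theta_1(\alpha_1,0)-\tilde\theta_0(\alpha_0,0)-\Delta\}\to N(0,\Sigma^\circ)$ in distribution, where $q_d=P(D=d\mid\alpha_d^TX)$ and*
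$$\Sigma^\circ=\mathrm{Var}(m_1-m_0)+E\Big[\frac{\pi\sigma_1^2}{q_1^2}+\frac{(1-\pi)\sigma_0^2}{q_0^2}\Big].$$

**Remark 3.** These sets are null for $p\ge3$. If each $\sigma_d^2$ depends only on $\alpha_d^Tx$, Jensen's inequality gives $\Sigma^\circ\le\Sigma_1$. Thus the super-efficiency found for smooth index models by Luo, Zhu and Ghosh (2017) survives without smoothness.

**Theorem 4.** *Let $f=1$ and $m_0=0$, and let the errors $Y(d)-m_d(X)$ be standard normal and independent of $X$. Let $T_n$ be any measurable functions of the data and of $\alpha$. There are a bounded $m_1$ and a set of unit vectors of Hausdorff dimension one with the following property. For each $\alpha$ in this set there is a link $g$, with values in $[1/3,2/3]$, such that $\sqrt n(T_n-\Delta)$ is not bounded in probability when $\pi(x)=g(\alpha^Tx)$.*

**Remark 4.** The dimension in Theorem 3(a) is therefore exact, and the exceptional set in Theorem 1 cannot be removed.

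## 4 Discussion

For a generic index, a single-index structure in one nuisance function is enough for root-$n$ estimation of the ATE with variance $\Sigma_1$. Additional covariates help, because the sphere grows while the bound on the dimension of the exceptional set does not.

The results have limits. As in Guo et al., the asymptotics are at a fixed law, and no uniformity over links is claimed. An index shared by a rough PS and a rough OR can be exceptional. For an estimated PS index, the smallest attainable dimension lies between one and two, and we do not determine it. Consequently $p=3$ is covered without smoothness only for known indices, and $p=2$ only for smooth links. The tuning was chosen for the proofs, and finite-sample performance has not been studied.

## 5 Appendix

Constants $C,c>0$ may depend on the law of the data and on $p,s,\kappa,K$. They do not depend on $n$, on the window or on the working direction $b$. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$. In particular, $C^L\lesssim1$ and $\dim\mathcal V\lesssim1$. Until Section 5.2.5, $J$ is one of the $J_i$, and $h\asymp1/J$.

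We use a standard fact, obtained by expanding in Legendre polynomials on a small cube. If $B$ is a ball of radius at least $c$ inside a fixed bounded set, every polynomial $q$ of degree at most $2L$ satisfies
$$|q|_1\le C^L\|q\|_{L^2(B)},\tag{2}$$
where $|q|_1$ is the sum of the absolute values of its coefficients.

### 5.1 Double robustness

For each regression problem put $\rho=E[A\mid X]f$. This is $f$, $\pi f$ or $(1-\pi)f$, so it is bounded above and below. Let $T$ be either $f$ or a coordinate of $\nabla\chi_\nu$ with $|\nu|\le L$, and put $\omega=T/\rho$. For example, $\omega=1/\pi$ when $\mu=m_1$ and $T=f$. For a function $\psi$, let $\psi_j$ be its projection onto $\mathcal V$ in $L^2(K_j\rho)$. Define the bias
$$\mathcal B={\sum}'\int K_j\mu_jT-\int\mu T .$$

**Lemma 1.** *Let $(r,\psi)$ be either $(\mu,\omega)$ or $(\omega,\mu)$. Then*
$$\Big|\mathcal B+{\sum}'\int K_j\,r\,(\psi-\psi_j)\rho\Big|\lesssim h^{s/2}.$$
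*Moreover, if $W_j$ is the support of $K_j$ in the cube, then*
$$\sup_{W_j}q^2\lesssim V_j^{-1}\int K_jq^2\rho\qquad(q\in\mathcal V).\tag{3}$$

**Proof.** The $K_j$ sum to one, and the discarded $V_j$ sum to at most $2J^{-s/2}$. By orthogonality,
$$\int K_j(\mu-\mu_j)T=\int K_j(\mu-\mu_j)(\omega-\omega_j)\rho=\int K_j\,r\,(\psi-\psi_j)\rho .$$
This gives the first claim.

The convex body $W_j$ contains a point $x_0$ with $b^Tx_0=u_j$, and $K_j\ge c$ on $x_0+\frac12(W_j-x_0)$. By John's theorem, an affine map places $W_j$ between concentric balls of radii $1$ and $p$. Now (3) follows from (2). ∎

### 5.2 Proof of Main Results

#### 5.2.1 Smoothness of projections

For a bounded $\phi$ on the cube and a unit vector $a$, let $\mathcal R_a\phi(u)$ be the integral of $\phi$ over the hyperplane $a^Ty=u$. Its Fourier transform is $\xi\mapsto\hat\phi(\xi a)$. Hence
$$\|\phi\|_{a,\tau}^2=\int(1+|\xi|)^\tau|\hat\phi(\xi a)|^2d\xi$$
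is the squared norm of $\mathcal R_a\phi$ in the Sobolev space $H^{\tau/2}$.

The next lemma is a form of the projection estimates of Falconer (1982) and Peres and Schlag (2000). In it, and in the definition of $s$-regularity below, $s$ may be any positive number.

**Lemma 2.** *Let $\lambda$ be a measure on the sphere that gives mass at most $\varrho^s$ to every ball of radius $\varrho$. For $\tau\ge0$,*
$$\int\|\phi\|^2_{a,\tau}\,d\lambda(a)\le C\int(1+|\eta|)^{\tau-s}|\hat\phi(\eta)|^2d\eta .$$

**Proof.** Multiplying $\phi$ by a smooth cutoff equal to one on the cube leaves it unchanged. So Cauchy–Schwarz gives, for every $N$,
$$|\hat\phi(\xi a)|^2\le C_N\int|\hat\phi(\eta)|^2(1+|\xi a-\eta|)^{-N}d\eta .$$
Fix $\eta$ and $\varrho\ge1$, and suppose $|\xi a-\eta|\le\varrho$. For each $a$, this confines $\xi$ to an interval of length $2\varrho$. If $|\eta|\ge2\varrho$, it also confines $a$ to within $C\varrho/|\eta|$ of $\pm\eta/|\eta|$. The set of such $(\xi,a)$ therefore has measure at most $C\varrho^{1+s}(1+|\eta|)^{-s}$. On this set, $1+|\xi|\le2\varrho(1+|\eta|)$. Sum over dyadic $\varrho$, taking $N>1+s+\tau$. ∎

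Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $\mathcal H^s$ measure carries a nonzero measure $\lambda$ of this kind. Hence a nonnegative Borel function of $a$ that is integrable for every such $\lambda$ is finite $\mathcal H^s$-almost everywhere. We apply this to two series.

A *corner box* $Q$ of level $l\ge0$ is a product of intervals, each equal to $[0,t]$, $[1-t,1]$ or $[0,1]$, where $t=2^{-l}$. Let $\tau_Q$ be the coordinatewise increasing affine map from the cube onto $Q$. Put $\phi_{Q,\nu}(y)=y^\nu\phi(\tau_Qy)$ for $y$ in the cube. Call $a$ *$s$-regular for $\phi$* if
$$\sum_l\ \sum_{Q\text{ of level }l}\ \sum_\nu(1+l)^{-2}2^{-|\nu|}\|\phi_{Q,\nu}\|_{a,s}^2<\infty .$$
By Lemma 2 with $\tau=s$, this holds for $\mathcal H^s$-almost every $a$. It implies
$$\|\phi_{Q,\nu}\|_{a,s}\lesssim1\qquad\text{for } l\le C\log n,\ |\nu|\le CL.\tag{4}$$
Regularity for the constant $1$ also gives (4) for all coordinates of $\nabla\chi_{\nu'}$ with $|\nu'|\le L$, by expansion into monomials.

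The second series concerns step 1, and here $s>2$. Let $\bar T_l$ and $\bar\rho_l$ denote Lebesgue averages over dyadic cubes of side $2^{-l}$. For $T=\partial_i\chi_\nu$, put
$$\zeta_{l,\nu,i}=\rho\,\bar T_l/\bar\rho_l-T .$$
This function is bounded by $C(1+|\nu|)$ and integrates to zero on each of those cubes. By Poincaré's inequality, its $H^{-1}$ norm is at most $C(1+|\nu|)2^{-l}$. Lemma 2 with $\tau=0$ shows that, for $\mathcal H^s$-almost every $a$,
$$\sum_{l,\nu,i}(1+l)^{-2}4^l2^{-|\nu|}\|\zeta_{l,\nu,i}\|_{a,0}^2<\infty.\tag{5}$$

We also need an approximation bound. Let $I_j$ be intervals of length at most $\delta$ with bounded overlap. For $o\in\{0,1\}$ and $0<\sigma\le o+1$,
$$\sum_j\ \inf_{\deg P\le o}\|F-P\|^2_{L^2(I_j)}\le C\delta^{2\sigma}\|F\|^2_{H^\sigma}.\tag{6}$$
To prove it, split $F$ at frequency $1/\delta$. Bound the high part by its $L^2$ norm, and the low part by Poincaré's inequality of order $o+1$.

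Finally, corner boxes let us handle the ends of the index range, where the index density vanishes. Suppose $\alpha$ has $k$ nonzero coordinates. After reflections we may assume that they are positive. Let $\alpha_*$ be the smallest of them and $\ell$ their sum. For $0<u\le2\ell/3$, let $t(u)$ be the least $t=2^{-l}$ with $t\ge\min(1,2u/\alpha_*)$. Let $Q(u)$ have side $[0,t(u)]$ where $\alpha_i>0$, and side $[0,1]$ elsewhere. Then
$$\{x\in[0,1]^p:\alpha^Tx\le2u\}\subset Q(u),\qquad \alpha^T\tau_{Q(u)}y=t(u)\,\alpha^Ty,\qquad c\le\frac{u}{t(u)\ell}\le\frac23.\tag{7}$$
Larger values of $u$ are treated by the symmetry $x\mapsto\mathbf 1-x$.

#### 5.2.2 The bias under an inexact index

**Lemma 3.** *Let $(r,\psi)$ be as in Lemma 1, with $r$ single-index with index $\alpha$ and $|r|\le C$. Suppose $|b-\alpha|\le\epsilon h$, where $\epsilon=n^{-c}$. Assume one of the following.*

*(i) The link of $r$ is twice continuously differentiable.*

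*(ii) $\rho(x)=g(\alpha^Tx)\rho_0(x)$ with $c\le g\le C$, the vector $\alpha$ has $k\ge3$ nonzero coordinates, and (4) holds at $a=\alpha$ for $\rho_0$ and $\psi\rho_0$.*

*Then $|\mathcal B|\lesssim h^{s/2}$, and $\sup_{W_j}|r_j|\le C$ for all kept $j$ and large $n$. If $r$ is constant, both conclusions hold for every $b$.*

**Proof.** The constant case is immediate from Lemma 1. Under (i), $r$ is within $Ch^2$ of an affine function on $W_j$, and affine functions belong to $\mathcal V$. Lemma 1 and (3) then give both claims. So assume (ii).

*Coordinates.* Relabel so that the distinguished coordinate in $\mathcal V$ is the first, and reflect as in (7). Multiply $b$, $h$ and the $u_j$ by a common factor $1+O(\epsilon h)$ so that $b_1=\alpha_1$. By symmetry it suffices to treat windows with $u_j\le2\ell/3$.

A window with $u_j<3h$ has $V_j\le Ch^3$ and is discarded. For a kept window, put $t=t(u_j)$, $Q=Q(u_j)$ and
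$$y=\tau_Q^{-1}x,\qquad v=(y_2,\dots,y_p),\qquad z=(\alpha^Tx-u_j)/h .$$
In these coordinates,
$$K_j=K(z+\beta^Tv)\ \text{ with }|\beta|\le C\epsilon,\qquad dx=\alpha_1^{-1}ht^{k-1}dz\,dv,$$
and $\mathcal V=\{q_0(v)+zq_1(v):\deg q_0\le2L,\ \deg q_1\le L\}$.

The window lies in $\{|z|\le2\}$, and the part of the cube with $|z|\le2$ lies in $Q$. The point $y=\mathbf 1u_j/(t\ell)$ has $z=0$. By (7), a $(z,v)$-ball of radius $c$ around it lies in the cube and has $K_j\ge c$. Thus $V_j\asymp ht^{k-1}$, and (2) applies in these coordinates. In particular,
$$\psi_j=B_0(v)+zB_1(v),\qquad |B_0|_1+|B_1|_1\lesssim1 .$$

*Integrals over hyperplanes.* For $|z|\le2$, define
$$G_\nu(z)=\int v^\nu\rho_0\,dv,\qquad H_\nu(z)=\int v^\nu\psi\rho_0\,dv,\qquad E_\nu(z)=\int v^\nu(\psi-\psi_j)\rho_0\,dv .$$
Norms of these functions are taken in $L^2[-2,2]$. Let $\eta_0$ and $\eta_1$ be the largest distance of any $G_\nu$ or $H_\nu$ with $|\nu|\le4L$ from the constant and the affine functions, respectively.

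Up to the factor $\alpha_1$, the functions $G_\nu$ and $H_\nu$ are $\mathcal R_\alpha(\rho_0)_{Q,\nu}$ and $\mathcal R_\alpha(\psi\rho_0)_{Q,\nu}$ evaluated at $(u_j+hz)/t$. At most $Ct/h$ windows share a value of $t$. Summing over them, (4) and (6) give
$$\frac ht\sum\eta_0^2\lesssim\Big(\frac ht\Big)^2,\qquad \frac ht\sum\eta_1^2\lesssim\Big(\frac ht\Big)^s.\tag{8}$$

*Normal equations.* Fix an integer $N$ with $\epsilon^N\le h^2$. For large $n$ we have $N^2\le L$. Put $M_i=\max_{|\nu|\le i}\|E_\nu\|$, so that $M_i\lesssim1$.

If $P(z)v^\nu\in\mathcal V$, then
$$\iint K(z+\beta^Tv)\,g\,P(z)v^\nu(\psi-\psi_j)\rho_0\,dv\,dz=0 .$$
Here $g$ depends only on $z$. Expanding $K$ in powers of $\beta^Tv$ gives
$$\Big|\int K(z)\,g\,P\,E_\nu\,dz\Big|\lesssim\|P\|\,(\epsilon M_{|\nu|+N}+h^2).$$
For affine $P$ we have $\int KgP^2\ge c\|P\|^2$. It follows that
$$\|E_\nu\|\lesssim\|E_\nu-P\|+\epsilon M_{|\nu|+N}+h^2 .$$

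For $|\nu|\le2L$, the function $E_\nu$ is at distance $\lesssim\eta_0+|B_1|_1$ from the constants. It is at distance $\lesssim\eta_1+|B_1|_1\eta_0$ from the affine functions. Constant $P$ is allowed for $|\nu|\le2L$, and affine $P$ for $|\nu|\le L$. Hence
$$M_i\lesssim\eta_0+|B_1|_1+h^2+\epsilon M_{i+N}\qquad(i\le2L),\tag{9}$$
$$M_i\lesssim\eta_1+|B_1|_1\eta_0+h^2+\epsilon M_{i+N}\qquad(i\le L).\tag{10}$$
Applying (9) at $i=L+N,L+2N,\dots,L+N^2$ gives $M_{L+N}\lesssim\eta_0+|B_1|_1+h^2$. Then (10) at $i=L$, with $\eta_1\le\eta_0$ and $|B_1|_1\lesssim1$, gives
$$M_L\lesssim\eta_0+h^2+\epsilon|B_1|_1.\tag{11}$$

*The slope $B_1$ is small.* Start from the identity
$$z\int B_1^2\rho_0\,dv=\int B_1(\psi-B_0)\rho_0\,dv-\int B_1(\psi-\psi_j)\rho_0\,dv .$$
The first term on the right is at distance $\lesssim|B_1|_1\eta_0$ from a constant. The second has norm at most $|B_1|_1M_L$. Multiply by $z$ and integrate over $[-2,2]$, which removes the constant. By (2),
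$$|B_1|_1^2\lesssim|B_1|_1(\eta_0+M_L).$$
Since $\epsilon$ is polynomially small, (11) now gives $|B_1|_1\lesssim\eta_0+h^2$.

*The bias.* Applying (10) at $i=N,2N,\dots,N^2$ yields $M_N\lesssim\eta_1+\eta_0^2+h^2$. The function $r$ depends only on $z$. One more expansion of $K$ therefore gives
$$\Big|\int K_j\,r(\psi-\psi_j)\rho\Big|\lesssim ht^{k-1}(\eta_1+\eta_0^2+h^2).$$
By (8) and Cauchy–Schwarz, the windows with a given $t$ contribute $\lesssim t^k(h/t)^{s/2}\le h^{s/2}$. There are $O(\log n)$ values of $t$, so Lemma 1 bounds $\mathcal B$.

*Boundedness of $r_j$.* Let $P$ be the projection of $r$ onto the affine functions of $z$ in $L^2(Kg\,dz)$. Then $|P|\le C$ on $[-2,2]$. For a monomial $z^ov^\nu\in\mathcal V$,
$$\iint K_j(r-P)z^ov^\nu\rho\,dv\,dz=\int Kg\,(r-P)z^oG_\nu\,dz+O(\epsilon)=O(\eta_0+\epsilon).$$
Since $r_j-P$ is the projection of $r-P$ onto $\mathcal V$, (2) gives $|r_j-P|_1\lesssim\eta_0+\epsilon$. A kept window has $t^{k-1}\ge ch^{s/2}$, so $t\ge ch^{3/4}$. By (8), $\eta_0\lesssim h^{1/8}$. Hence $r_j-P$ tends to zero uniformly on $W_j$. ∎

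#### 5.2.3 The sampling error

Write $\mathbb P$ for the average over the fold in use.

**Lemma 4.** *For each fixed $b$ there is an event $\mathcal G$, not depending on $T$, whose probability tends to one uniformly in $b$, such that*
$$E\,1_{\mathcal G}\Big|\int(\hat\mu-\mu)T-\mathcal B\Big|\lesssim n^{-1/2}.$$
*For $T=f$, put $\phi_n=\sum'K_j\{\mu_j+A\omega_j(Z-\mu_j)\}$. Then $E\phi_n=E\mu(X)+\mathcal B$ and*
$$E\,1_{\mathcal G}|\mathbb P\hat\mu-\mathbb P\phi_n|\lesssim J/n .$$

**Proof.** Let $\Psi_j$ be an orthonormal basis of $\mathcal V$ in $L^2(K_j\rho)$, written as a vector. By (3), $|\Psi_j|^2\lesssim1/V_j$ on $W_j$. Put
$$\hat G_j=\mathbb P[AK_j\Psi_j\Psi_j^T],\qquad S_j=\mathbb P[AK_j\Psi_j(Z-\mu_j)],\qquad w_j=\int K_j\Psi_jT .$$
Then $\hat\mu_j-\mu_j=\Psi_j^T\hat G_j^{-1}S_j$ and $\omega_j=\Psi_j^Tw_j$. Also $ES_j=0$, and direct moment bounds give
$$E|S_j|^2\lesssim\frac1n,\qquad E\|\hat G_j-\mathrm{Id}\|^2\lesssim\frac1{nV_j},\qquad |w_j|^2\lesssim V_j .$$

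Let $\mathcal G$ be the event that $\|\hat G_j-\mathrm{Id}\|\le1/2$ for all kept $j$. By (1), $nV_j\ge n^c$. Bernstein's inequality for each entry and a union bound give $P(\mathcal G)\to1$.

On $\mathcal G$, Cauchy–Schwarz shows that $w_j^T(\hat G_j^{-1}-\mathrm{Id})S_j$ has mean absolute value $\lesssim1/n$. These remainders sum to $\lesssim J/n\le n^{-1/2}$. The main term is
$${\sum}'w_j^TS_j=\mathbb P\Big[{\sum}'K_jA\omega_j(Z-\mu_j)\Big].$$
It is centered, and its variance is $\lesssim1/n$ because $|\mu_j|+|\omega_j|\lesssim1$ on $W_j$ by (3). This proves the first bound and the formula for $E\phi_n$.

For the last bound, $w_j$ is replaced by $\mathbb P[K_j\Psi_j]$. The difference has mean square $\lesssim1/n$, which adds a remainder $\lesssim1/n$ per window. ∎

#### 5.2.4 Proof of Theorems 1 and 2

*The exceptional sets.* For Theorem 1, let the complement of $E$ consist of the unit vectors that have at least three nonzero coordinates, are $s$-regular for $1,f,m_0f,m_1f$, and satisfy (5) with $\rho=f$. For Theorem 2, use the functions $1,f,\pi f,(1-\pi)f$ instead, and require (5) with $\rho=\pi f$ and $\rho=(1-\pi)f$. Vectors with at most two nonzero coordinates lie on finitely many circles. So $\mathcal H^s(E)=0$ in both cases.

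*Identification.* If $\mu$ has index $\alpha$ and $e\perp\alpha$, integration along lines parallel to $e$ gives $e^T\gamma_\nu(\mu)=0$, because $\chi_\nu$ vanishes on the boundary.

Conversely, suppose $e^T\gamma_\nu(\mu)=0$ for all $\nu$. Every smooth function compactly supported in the open cube is a $C^1$ limit of linear combinations of the $\chi_\nu$. Hence the distributional derivative of $\mu$ along $e$ vanishes. Since the cube is convex, $\Gamma_\infty(\mu)$ has rank at most one exactly when $\mu$ is single-index. It is zero exactly when $\mu$ is constant.

*The initial fit.* Let $\hat\mu^0$ be the fold-0 fit, and let $\mu^0$ be the function of $\rho$-weighted cell averages of $\mu$. The variance of a cell average gives
$$E\|\hat\mu^0-\mu^0\|_2^2\lesssim2^{lp}/n\asymp4^{-l}.$$
Also $\mu^0\to\mu$ in $L^2$. Thus $\Gamma_L(\hat\mu^0)\to\Gamma_\infty(\mu)$ in probability for every $\mu$. In Theorem 2, step 3 therefore selects the OR indices with probability tending to one.

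Now let $\mu$ be $\pi$ in Theorem 1, or $m_d$ in Theorem 2, and call its index $\alpha$. We have
$$\int(\mu^0-\mu)\,\partial_i\chi_\nu=\int\mu\,\zeta_{l,\nu,i}.$$
If $\alpha\notin E$ and $|\nu|\le L$, this is at most $C\|\zeta_{l,\nu,i}\|_{\alpha,0}\lesssim2^{-l}$ in absolute value, by (5). For a smooth link the same bound holds because $\zeta_{l,\nu,i}$ integrates to zero on each cell. Hence, for some $c>0$,
$$\|\Gamma_L(\hat\mu^0)-\Gamma_L(\mu)\|=O_p(n^{-\kappa_1-c}).\tag{12}$$
In Theorem 1, step 3 therefore selects the PS index with probability tending to one.

*Refinement.* If $\mu$ is constant, Lemma 3 places no condition on the working direction, so this step is unnecessary. Otherwise $\Gamma_L(\mu)$ is a multiple of $\alpha\alpha^T$, and the multiple has a positive limit. We claim that, up to sign and for some $c>0$,
$$|\hat b_{i-1}-\alpha|=O_p(n^{-\kappa_i-c}),\qquad 1\le i\le I.\tag{13}$$
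For $i=1$ this follows from (12) and the perturbation bound for a simple eigenvector.

Suppose it holds for some $i<I$, and condition on the earlier folds. Apply Lemma 3 with $r=\mu$, $g=1$, $\rho_0=\rho$, and $\psi\rho_0=T$ a coordinate of $\nabla\chi_\nu$. By Lemma 4, on $\mathcal G$, the errors in all the $\gamma_\nu$ with $|\nu|\le L$ have total mean absolute value
$$\lesssim n^{-s\kappa_i/2}+n^{-1/2}.$$
Both exponents exceed $\kappa_{i+1}$. This proves (13).

*The last fold.* Consider arm 1; arm 0 is symmetric. Condition on the earlier folds and take $\mu=m_1$, $T=f$ and $\omega=1/\pi$. By (13), Lemma 3 applies with probability tending to one, with these choices:

- In Theorem 1, $r=1/\pi$, $\psi=m_1$ and $\rho_0=f$, and $g$ is the PS link.
- In Theorem 2, $r=m_1$, $\psi=1/\pi$, $\rho_0=\pi f$ and $g=1$.

By (1), $\mathcal B=o(n^{-1/2})$. By Lemma 4, $\mathbb P\hat\mu=\mathbb P\phi_n+o_p(n^{-1/2})$.

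It remains to show that $\phi_n\to\phi:=\mu+A\omega(Z-\mu)$ in $L^2$. Take a fixed polynomial $q$, and eliminate its distinguished coordinate using $b^Tx=u_j$. For large $n$ this gives an element of $\mathcal V$ within $O(h)$ of $q$ on $W_j$. Since polynomials are dense in $L^2$,
$${\sum}'\int K_j\{(\mu_j-\mu)^2+(\omega_j-\omega)^2\}\rho\to0\tag{14}$$
uniformly in $b$. The difference $\mu_j+A\omega_j(Z-\mu_j)-\phi$ equals
$$(\mu_j-\mu)(1-A\omega)+A(\omega_j-\omega)(Z-\mu)-A(\omega_j-\omega)(\mu_j-\mu).$$
In the last product, one factor is uniformly bounded by Lemma 3. Jensen's inequality, Assumption 2 and (14) now give $\phi_n\to\phi$ in $L^2$, the discarded windows being negligible.

Hence $\mathbb P\hat\mu=\mathbb P\phi+o_p(n^{-1/2})$. Subtract the expansion for arm 0. Fold $I$ contains $n-o(n)$ observations, so both theorems follow. ∎

#### 5.2.5 Proof of Theorem 3

Let the complement of $E$ consist of the directions that, for some rational $s\in(1,2)$, are $s$-regular for $f,m_0f,m_1f$ in part (a), or for $f,\pi f$ in part (b). Then $\mathcal H^s(E)=0$ for every such $s$, so $E$ has dimension at most one.

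Consider arm 1, and call the relevant index $\alpha$. Let $B_1,\dots,B_J$ be the slabs, where now $J=\lceil n/\log^2n\rceil$. Put $m=\tilde m_1$ in (a) and $m=0$ in (b). The moment bounds in Lemma 4, for one window with constant weight, and the density of polynomials give $\|\tilde m_1-m_1\|_2\to0$ in probability. We condition on fold 0 and may assume $\|m\|_2\le C$, so that $|m|_1\lesssim1$ by (2).

Put
$$\pi_j=P(D=1\mid X\in B_j),\qquad e_j=E[Y-m(X)\mid X\in B_j,D=1].$$
Chernoff's bound shows that the treated fractions converge to the $\pi_j$ uniformly in $j$, in probability. When all of them are positive,
$$\tilde\theta_1=\mathbb P[m+e_j+D(Y-m-e_j)/\hat\pi_1],$$
where $j$ labels the slab containing $X$.

Given all slab labels and treatments, the terms $D(Y-m-e_j)$ are independent and centered. Their unconditional second moment is bounded. So replacing $\hat\pi_1$ by $\pi_j$ costs $o_p(n^{-1/2})$. The slab widths tend to zero, so the resulting summand converges in $L^2$. Its limit is $m_1+D(Y-m_1)/\pi$ in (a), and $m_1+D(Y-m_1)/q_1$ in (b).

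It remains to bound the bias $\sum_j\int_{B_j}(m+e_j-m_1)f$. Let $B_j=\{u_{j-1}<\alpha^Tx\le u_j\}$, where by symmetry $u_j\le2\ell/3$. Put $t=t(u_j)$, $Q=Q(u_j)$ and $I_j=(u_{j-1}/t,u_j/t]$. By (7), $\mathcal R_\alpha1(u)\asymp u^{k-1}$ on this range. Therefore $u_j^k-u_{j-1}^k\asymp1/J$, and $|I_j|\le C/(Jt^k)$.

Define $F_j=\mathcal R_\alpha\phi_{Q,0}$, with $\phi$ chosen as follows.

- In (a), $\phi=(m+e_j-m_1)f$. The definition of $e_j$ gives $\int_{I_j}g(tu)F_j(u)\,du=0$, where $g$ is the PS link.
- In (b), $\phi=(\pi/\pi_j-1)f$. Then $\int_{I_j}F_j=0$, and the bias of the slab equals $\int_{B_j}(m_1-e_j)\phi$.

In both cases the bias of the slab is at most $Ct^k\int_{I_j}|F_j|$ in absolute value. Since $F_j$ integrates to zero against a weight bounded above and below,
$$\int_{I_j}|F_j|\le C\inf_{a\in\mathbb R}\int_{I_j}|F_j-a| .$$
Each $F_j$ is a combination of the projections in (4), with coefficients of total size $\lesssim1$. By (6) and Cauchy–Schwarz, the slabs with a given $t$ contribute
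$$\lesssim t^k(Jt^k)^{-s/2}\le J^{-s/2}.$$
There are $O(\log n)$ values of $t$, and $s>1$. So the bias is $o(n^{-1/2})$. Arm 0 is symmetric, and the central limit theorem completes the proof. ∎

#### 5.2.6 Proof of Theorem 4

We combine the multiscale priors of Ritov and Bickel (1990) with correlated signs as in Robins et al. (2009). The directions form a Cantor set of the kind used by Kaufman and Mattila (1975).

For $l\ge1$, put $n_l=2^{64^l}$ and
$$N_l=\frac{n_l}{4096^l},\quad h_l=\frac1{16^ln_l},\quad \delta_l=\frac{h_l}{16^l},\quad \eta_l=\Big(\frac{8^l}{n_l}\Big)^{1/2},\quad a_l=2^{-l-2}.$$
We use indices proportional to $(1,\vartheta,0,\dots,0)$ with $\vartheta\in[0,1]$. The variable $U_\vartheta=x_1+\vartheta x_2$ has density at most one.

*The directions.* Start from $[0,1]$, with $\delta_0=1$. Inside each interval of level $l-1$, retain $\lfloor\delta_{l-1}N_l/2\rfloor$ intervals of the form $[i/N_l,i/N_l+\delta_l]$, and divide the mass equally among them. Let $\lambda$ be the limiting probability measure.

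Since $\delta_lN_l=2^{-20l}$, an interval of level $l$ has mass at most $\delta_l2^{Cl^2}$. An interval of length $\delta\in[\delta_l,\delta_{l-1}]$ meets at most $\delta N_l+2$ of these, so its mass is at most $3\delta\,2^{Cl^2}$. For $l\ge2$ we have $\log_2(1/\delta)\ge64^{l-1}$. The mass is therefore at most $C_\varepsilon\delta^{1-\varepsilon}$ for every $\varepsilon>0$. Hence every set of positive $\lambda$-measure has dimension one.

*The prior.* Take independent uniform signs $b_l$ and $\xi_{l,i,j}$. Let $i_l$ label the level-$l$ interval containing $\vartheta$. Define
$$m_1=\sum_l\eta_l\Big(\sum_{i=0}^{N_l-1}\xi_{l,i,\lfloor U_{i/N_l}/h_l\rfloor}-a_lb_l\Big),\qquad \pi=\frac12\prod_l\big(1+a_lb_l\,\xi_{l,i_l,\lfloor U_\vartheta/h_l\rfloor}\big).$$
Then $m_1$ does not depend on $\vartheta$, and $\pi$ is a function of $U_\vartheta$ with values in $[1/3,2/3]$.

The inner sum in $m_1$ is constant on each of the $O(n_l^4)$ faces of an arrangement of lines in the $(x_1,x_2)$ plane. By Hoeffding's inequality and the Borel–Cantelli lemma, its supremum is almost surely $O(\sqrt{N_l\log n_l})$. Since $\eta_l\sqrt{N_l\log n_l}\le8^{-l/2}$, the function $m_1$ is almost surely bounded.

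*The sign $b_l$ cannot be recovered.* Fix $\vartheta$ and $l$, take $n=n_l$, and drop the subscript $l$. Condition on all signs except $b$ and the $\xi_j=\xi_{l,i_l,j}$. Then
$$\pi(x)=\pi^\circ(x)(1+ab\,\xi_{j(x)}),\qquad m_1(x)=m^\circ(x)+\eta(\xi_{j'(x)}-ab),$$
where $\pi^\circ$ and $m^\circ$ are known, $j=\lfloor U_\vartheta/h\rfloor$ and $j'=\lfloor U_{i_l/N}/h\rfloor$. The mixture law of the covariates and treatments does not depend on $b$, because the $b\xi_j$ are independent uniform signs.

Call an observation *isolated* if its two labels $j,j'$ agree and no other observation has that label in either position. Since $|U_\vartheta-U_{i_l/N}|\le\delta$, an observation fails to be isolated with probability at most
$$C(\delta/h+nh)\le C16^{-l}.$$

Given $b$, the covariates and the treatments, the signs of isolated observations are independent of each other and of the remaining signs. For a treated isolated observation, the sign has conditional mean $ab$. Its outcome shift $S=\eta(\xi_j-ab)$ is therefore centered, and $|S|\le2\eta$. With $S'$ an independent copy, the $\chi^2$ divergence of the law of $Y-m^\circ(X)$ from $N(0,1)$ is
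$$Ee^{SS'}-1\le C\eta^4 .$$
By convexity, the other treated observations jointly contribute a Kullback–Leibler divergence of at most $2\eta^2$ times their number.

Thus, for either value of $b$, the mixture has divergence at most
$$C(n\eta^4+n\eta^216^{-l})\le C2^{-l}$$
from one common reference law. By Pinsker's inequality, the total variation distance between the two mixtures tends to zero, uniformly in $\vartheta$ and in the conditioning.

*Conclusion.* We have
$$\Delta=\int m^\circ-\eta ab+\eta\sum_j\xi_jP\{j'(X)=j\}.$$
The last term has variance at most $\eta^2h$, so it is below $\eta a/2$ in absolute value with probability tending to one. On that event, an error $|T_n-\Delta|<\eta a/2$ would reveal $b$. Since $\sqrt n\,\eta a/2=2^{l/2}/8$, the quantity
$$\Pi_l=P\big(\sqrt{n_l}\,|T_{n_l}-\Delta|\ge2^{l/2}/8\ \big|\ \text{all signs},\ \vartheta\big)$$
has mean at least $1/2-o(1)$ under the prior and $\lambda$.

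By the reverse Fatou lemma and Fubini's theorem, some realization of the signs has $m_1$ bounded and $\lambda\{\vartheta:\limsup_l\Pi_l>0\}>0$. This set of directions has dimension one, and at each of them $\sqrt n(T_n-\Delta)$ is not bounded in probability. ∎
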